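# Token Sample Complexity of Deep Attention at Every Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Known rates at which attention over $n$ tokens approaches its infinite-token limit deteriorate as the attention horizon grows. At infinite horizon (hardmax), a single attention output need not converge at all. We show that depth can remove this dependence. We consider residual Transformers with $L$ layers of step $1/L$, keys normalized to the unit sphere of $\mathbb R^k$, and Gaussian noise of any fixed positive level in the residual stream. Up to logarithms, the law of each output token and every bounded pooled statistic are within $n^{-\beta}+L^{-1/2}$ of their mean-field values, where $\beta=\min\{1/2,1/(k-1)\}$. The constant does not depend on the queries, so the bound holds at every horizon, hardmax included. It covers multiple heads, feed-forward blocks, rotary encodings, causal and windowed masks, and any fixed input text. Both exponents are optimal. Without noise in the layers the error can stay of order one. Without key normalization it can be at least of order $1/\sqrt{\ln n}$ at every depth.

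## 1 Introduction

Bohbot, Letrouit, Peyré and Vialard (2026) ask how many tokens a trained Transformer needs before it behaves like its infinite-token limit. They call this its *token sample complexity*. Their bounds are governed by the *attention horizon* $H$, the size of the largest query–key score. The exponent they obtain vanishes as $H$ grows, their hardmax example converges at rate $1/\sqrt{\ln n}$, and their estimate for a stack of layers adds up the errors of the layers.

Large horizons are the case of interest. Cohen (2026) measures median score radii near 41 and 54 in two language models, where a factor $e^H$ makes a bound vacuous. Yet no horizon-free bound is possible for one layer. A sharp attention row copies the value of one key, whereas its mean-field counterpart averages the values of many similar keys. Their difference can be of order one for every $n$. This leaves a basic question: *can a deep Transformer be close to its infinite-token limit when none of its attention outputs is?*

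We answer it positively for networks with normalized keys and noise in the residual stream. Near a query, keys are spaced about $n^{-1/(k-1)}$ apart. The noise reshuffles them over a depth of order $n^{-2/(k-1)}$, too quickly for a bounded update to interfere. The errors of successive layers then cancel. Our contributions are as follows.

- In Section 4, Theorem 4.1 bounds the total error that attention writes into each token by $n^{-\beta}+L^{-1/2}$, up to logarithms. No bound or regularity is required of the queries.
- In Section 5.1, Theorem 5.1 gives the same rate for output laws and pooled statistics. Corollary 5.2 applies it, for any fixed text, to the replacement of dense attention by $n$ sampled keys per query.
- In Section 5.2, Proposition 5.3 shows that both exponents are optimal and that depth, noise and normalization are each needed.

## 2 Background and related work

**Token sample complexity of one layer.** Bohbot et al. (2026) and Boursier and Boyer (2026) prove polynomial rates with horizon-dependent exponents for i.i.d. sub-Gaussian tokens. Yang (2026) finds the sharp Gaussian exponent $\min\{1/2,1/(1+H^2)\}$. For rapidly growing horizons, Yang shows that individual outputs do not converge and that pooled means converge at best logarithmically. For one row with keys on a sphere, Bruno et al. (2026) locate the polynomial horizon above which softmax becomes nearest-neighbor selection. Our bound holds on both sides of that transition. Bohbot et al. leave windowed sampling open, and Yang leaves depth open.

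**Deep Transformers with many tokens.** Mean-field limits at fixed weights are studied by Geshkovski et al. (2025), Castin et al. (2025), Chen et al. (2026), and, with causal masks, Duerinckx et al. (2026). Joint limits in length and temperature appear in Bruno et al. (2025); see also arXiv:2612.16942 for Gaussian-kernel attention. Independent noise on tokens is the "noisy Transformer" model (Balasubramanian et al., 2025). To our knowledge, no earlier result gives a polynomial rate, uniform in the horizon, for networks whose attention rows fail to converge.

**Interacting diffusions.** At infinite horizon our mean-field drift is a conditional expectation, as in the conditional McKean equations of Bossy et al. (2011). Particle approximations of such local interactions usually average over a diverging number of neighbors (Oelschläger, 1985). Here one neighbor is enough. The mechanism is a form of local equilibrium, in the spirit of Guo et al. (1988).

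**Borrowed techniques.** We use Gaussian bounds for Euler schemes (Lemaire and Menozzi, 2010), comparison with simpler dynamics over a short final interval (Fournier and Printems, 2010), averaging in time through conditional expectations (Davie, 2007; Lê, 2020), and the exponential-race form of softmax (Maddison et al., 2014). The versions we need are proved in the appendix. Our lower-bound example adapts Yang's marked head.

## 3 Mathematical preliminaries

### 3.1 Attention with normalized keys

There are $N\ge2$ tokens in $\mathbb R^d$ and $L\ge2$ layers, labeled $t=0,\tau,\dots,1-\tau$ with $\tau=1/L$. Token $i$ enters layer $t$ in state $X_i^t$. Fix $2\le k\le d$.

**Definition 3.1 (Attention row).** A *row* is a choice of layer $t$, head and token $i$. It has a mask $S\subset\{1,\dots,N\}\setminus\{i\}$, a Borel query map $q:\mathbb R^d\to\mathbb R^k$, key matrices $K_j\in\mathbb R^{k\times d}$ and value maps $v_j:\mathbb R^d\to\mathbb R^d$. Its output is
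$$
f(x)=\frac{\sum_{j\in S}e^{\langle q(x),U_j\rangle}v_j(X_j^t)}{\sum_{j\in S}e^{\langle q(x),U_j\rangle}},\qquad U_j=\frac{K_jX_j^t}{|K_jX_j^t|}.
$$
The horizon of the row is $\sup_x|q(x)|$. We allow hardmax queries, defined as the limit of $q(x)=Hu_0(x)$ as $H\to\infty$, with $|u_0(x)|=1$. An empty mask gives output zero.

All these data are deterministic and may change from row to row.

### 3.2 The network and its mean-field limit

Let $\xi_i$ be the input tokens and $\sigma>0$ the noise level. With independent standard Gaussian vectors $G_i^t$ and Borel feed-forward maps $g_i^t$, the network is
$$
X_i^0=\xi_i+\sigma G_i^0,\qquad
X_i^{t+\tau}=X_i^t+\tau\Big(g_i^t(X_i^t)+\sum_{\rm heads}f(X_i^t)\Big)+\sigma\sqrt\tau\,G_i^{t+\tau}.
$$

**Definition 3.2 (Mean-field network).** The tokens $\bar X_i^t$ follow the same recursion with each $f$ replaced by
$$
\bar f(x)=\frac{\sum_{j\in S}\mathbb E\big[e^{\langle q(x),\bar U_j\rangle}v_j(\bar X_j^t)\big]}{\sum_{j\in S}\mathbb E\big[e^{\langle q(x),\bar U_j\rangle}\big]},\qquad \bar U_j=\frac{K_j\bar X_j^t}{|K_j\bar X_j^t|}. \tag{1}
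$$

For i.i.d. inputs, position-independent weights and nonempty masks, this is the usual infinite-token network. It then depends on neither $N$ nor the masks. At infinite horizon, $\bar f(x)$ is the conditional mean of the value given that the key equals $u_0(x)$. It therefore still depends on the context.

### 3.3 Assumptions

Fix $B\ge3$ and put $\beta=\min\{1/2,1/(k-1)\}$.

- **(A1)** The inputs are independent of each other and of the noise, and $\mathbb E e^{|\xi_j|^2/B^2}\le2$.
- **(A2)** Each layer has at most $B$ heads, and $|g_i^t|,|v_j|\le B$. The $k$ singular values of $K_j$ lie in $[1/B,B]$. Off $\ker K_j$, the map $v_j$ is $C^1$ with $|\nabla v_j(y)|\le B(1+|K_jy|^{-1})$.
- **(A3)** There are numbers $n_i\in[1,N]$ such that every nonempty mask $S$ of token $i$ satisfies $|S|\ge n_i$ and $|S|^{-1}\sum_{j\in S}n_j^{-\beta}\le Bn_i^{-\beta}$.

Assumption (A1) includes every deterministic text with bounded embeddings. Assumption (A2) includes pre-norm values $Vy/|y|$ and rotary encodings $K_j=R_jK$ with $R_j$ orthogonal. A pre-norm head without separate key normalization, with score $\langle Ax/|x|,y/|y|\rangle$ and any matrix $A$, is the case $K=I$, $k=d$.

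Assumption (A3) holds with $n_i=n$ if every mask has at least $n$ keys. It holds with $n_i=\max\{1,i-1\}$ for the causal mask, and with this number capped at $n$ for a causal window of width $n$.

We write
$$
r_i=n_i^{-\beta}+L^{-1/2},\qquad \ell=\ln(NL).
$$

## 4 Convergence of the accumulated attention

### 4.1 Horizon-free convergence result

The attention error of token $i$ at layer $t$ is
$$Y_i^t=\sum_{\rm heads}\big(f(X_i^t)-\bar f(X_i^t)\big).$$
It can be of order one at every layer. Its total contribution to the residual stream is nevertheless small.

**Theorem 4.1 (Accumulated attention error at every horizon).** *Assume (A1)–(A3). There are $D=D(k)$ and $C,c>0$, depending only on $(d,B,\sigma)$, such that with probability at least $1-Ce^{-c\ell^2}$, for all tokens $i$,*
$$
\max_t\Big|\frac1L\sum_{s\le t}Y_i^s\Big|\le C\ell^D\big(n_i^{-\beta}+L^{-1/2}\big).
$$

**Remark 4.2.** A token is excluded from its own mask. Some such condition is needed, because a hardmax query aligned with its own key would always return its own value.

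### 4.2 Sketch of proof of Theorem 4.1

The full proof is in Appendices B.1–B.3.

**Step 1: Predicting the keys.** Fix a row at layer $t$. From the actual tokens at an earlier layer $s$, we predict its key density by running the mean-field network. The deviation of this prediction from its mean-field value is a martingale plus a drift $\Delta_s$. A decoupling inequality, valid for arbitrary bounded interactions, controls the martingale.

**Step 2: Forgetting.** If $|\Delta|\le\delta$, the conditional mean of the row's error, given layer $s$, is at most $C\delta$ plus $r_i/\sqrt{t-s}$ up to logarithms. The horizon enters only through a family of probability measures on the sphere, and so drops out.

**Step 3: Averaging over depth.** The drift $\Delta$ is itself a weighted sum of earlier attention errors. Step 2 and a dyadic martingale decomposition bound it through a Volterra inequality with integrable kernel $(t-s)^{-1/2}$. This closes the estimate.

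## 5 Convergence of the output distribution

### 5.1 Token laws and moments

**Theorem 5.1 (Output convergence at every horizon).** *Assume (A1)–(A3). With constants as in Theorem 4.1, every token satisfies*
$$
d_{\rm TV}\big(\mathrm{Law}(X_i^1),\mathrm{Law}(\bar X_i^1)\big)\le C\ell^Dr_i .
$$
*For every Borel $h:\mathbb R^d\to[-1,1]$, with probability at least $1-Ce^{-c\ell^2}$,*
$$
\Big|\frac1N\sum_i h(X_i^1)-\frac1N\sum_i\mathbb E h(\bar X_i^1)\Big|\le C\ell^D\,\frac1N\sum_i r_i .
$$

Thus accuracy $\epsilon$ is reached with $\epsilon^{-\max\{2,k-1\}}$ tokens and $\epsilon^{-2}$ layers, up to logarithms, whatever the horizon. The next result concerns the downstream protocol of Bohbot et al., in which each query samples its own keys.

**Corollary 5.2 (Sampled keys on any text).** *Assume (A1) and (A2). Compare the network with dense masks $\{j:j\ne i\}$ to the network in which each mask is a uniformly random $n$-element subset of the dense mask, independent of the inputs and noise. Their output laws and pooled statistics differ by at most $C\ell^D(n^{-\beta}+L^{-1/2})$, in the two senses of Theorem 5.1.*

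### 5.2 Hardmax regime

Write $x=(z,y,o)\in\mathbb R^k\times\mathbb R\times\mathbb R$. Take $N=n+1$, $\xi_i=0$, $\sigma=1$, $g=0$ and dense masks. Each layer has one head, with $Kx=z$, value $(0,0,\sin y)$, and a constant hardmax query $u_0$. The tokens $X_i^0$ are i.i.d. standard Gaussian. Let $E_i=\tau\sum_tY_i^t$, and write $\|\cdot\|_2$ for the root mean square.

**Proposition 5.3 (Sharpness).** *There is $c=c(k)>0$ such that, for all $n,L\ge2$:*

1. *$\|Y_i^t\|_2\ge c$ at every layer.*
2. *$\|E_i\|_2\ge c(n^{-1/(k-1)}+L^{-1/2})$. The pooled statistic $h(x)=\sin o$ has root mean square error at least $c(n^{-\beta}+L^{-1/2})$. With zero queries instead, $\|E_i\|_2\ge cn^{-1/2}$.*
3. *If the noise is kept in the input but removed from the layers, then $\|E_i\|_2\ge c$.*
4. *With unnormalized scores $H\langle u_0,z_j\rangle$, we have $\lim_{H\to\infty}\|E_i\|_2\ge c/\sqrt{\ln n}$.*

The proof is in Appendix B.5. The last bound has the order of the hardmax rate of Bohbot et al. Depth does not improve it unless the keys are normalized.

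## 6 Conclusion

For deep noisy Transformers with normalized keys, the worst error over all horizons is $n^{-\beta}+L^{-1/2}$ up to logarithms. Convergence of the network does not require convergence of any attention row.

The result identifies exponents and is not a numerical guarantee for current models. Our constants grow at least exponentially in $d$ and $1/\sigma$. Finding their true size, and deciding when the variation of weights across layers can replace the noise, remain open.

## Appendix A. Tools

**Conventions.** After rescaling and enlarging $B$, we take $\sigma=1$. We generate the input noise by $L$ extra layers without drift. Times then run over $\tau\mathbb Z\cap[-1,1]$, with $X_j^{-1}=\xi_j$. The filtration $\mathcal F_s$ is generated by the inputs and the noise up to time $s$. Put $m=k-1$, and let $\omega$ be the uniform probability on $\mathbb S^m$.

Constants $C,c$ depend only on $(d,B,\sigma)$. The symbol $\Lambda$ denotes a factor $C\ell^{D'}$ with $D'$ depending only on $k$. All three may change from line to line. We assume that $NL$ is large and $\tau\le\ell^{-4}$, since otherwise the upper bounds are trivial.

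A quantity is *negligible* if it is at most $Ce^{-c\ell^2}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. This is preserved under intersections of $(NL)^C$ events.

Put $\Xi=(NL)^C(1+\max_{j,s}|X_j^s|)^C$. If $\mathcal B$ has negligible probability, then $\mathbb E[\Xi1_{\mathcal B}\mid\mathcal F_s]$ is negligible w.o.p., by the Cauchy–Schwarz and Markov inequalities. For variables bounded by $\Xi$, we may therefore use a w.o.p. bound inside a conditional expectation, at the price of a negligible additive error. We omit these errors. This operation is nested only a bounded number of times.

A *controlled walk* satisfies
$$X^{s+\tau}=X^s+\tau b^s+\sqrt\tau\,G^{s+\tau},$$
with $b^s$ adapted and $|b^s|\le B_0:=B+B^2$. A *controlled system* consists of $N$ such walks started from the $\xi_j$, with independent noises. Each control may depend on the past of all tokens. In any controlled system, $\max_{j,s}|X_j^s|\le\ell$ w.o.p.

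Let $\gamma_\lambda$ be the density of $\mathcal N(0,\lambda I_d)$, and put $\Gamma_\lambda=\gamma_{2\lambda}$.

**Lemma A.1 (Density bounds).** *Let $s<t$ and $\lambda=t-s$. For a controlled walk with $X^s=x$, let $\pi$ be the conditional density of $X^t$ given $\mathcal F_s$.*

*(a) With $\gamma_\lambda$ and $\Gamma_\lambda$ evaluated at $y-x$,*
$$\pi(y)\le C\Gamma_\lambda,\qquad|\pi(y)-\gamma_\lambda|\le C\sqrt\lambda\,\Gamma_\lambda,\qquad|\nabla\pi(y)|\le C(\lambda^{-1/2}+\ell)\Gamma_\lambda .$$

*(b) For a Markov control, let $\pi^{s,t}(z,\cdot)$ be the density of $X^t$ given $X^s+\tau b^s=z$. If $|z-x|\le B_0\tau$, then*
$$\lambda^{1/2}|\nabla_z\pi^{s,t}(z,y)|+(\tau\lambda)^{1/2}|\nabla_z^2\pi^{s,t}(z,y)|\le C\Gamma_\lambda(y-x).$$

*(c) If $s=-1$, $t\ge0$ and $|x|\le2B$, then $\pi\ge c$ on the unit ball.*

*Proof.* For $|w|\le B_0\tau$, $\lambda\ge\tau$ and $p\le2$,
$$|\nabla^p\gamma_\lambda(y-w)|\le C\lambda^{-p/2}\Gamma_\lambda(y).\tag{2}$$
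Telescoping gives
$$
\pi(y)=\gamma_\lambda(y-x)+\sum_{s\le s'<t}\mathbb E\big[\gamma_{t-s'}(y-X^{s'}-\tau b^{s'})-\gamma_{t-s'}(y-X^{s'})\mid\mathcal F_s\big].\tag{3}
$$
Let $\alpha(t)$ be the best constant in $\pi\le\alpha(t)\Gamma_\lambda$, with $\alpha(s)=1$. By (2) and the semigroup property of $\Gamma$,
$$\alpha(t)\le C+C\sum_{s\le s'<t}\tau(t-s')^{-1/2}\alpha(s').$$
Multiply by $e^{-Mt}$, with $M$ large, and use
$$\sum_{\lambda\in\{\tau,2\tau,\dots\}}\tau\lambda^{-1/2}e^{-M\lambda}\le 2M^{-1/2}.\tag{4}$$
This gives $\alpha\le C$. Inserting this bound in (3) and in its $y$-derivative proves the rest of (a).

For (b), merge the term $s'=s$ of (3) with the first term, which becomes $\gamma_\lambda(y-z)$. The other terms are integrals against $\pi^{s,s'}(z,\cdot)$. Differentiating in $z$ gives the same recursion, with source $C\lambda^{-1/2}$ for one derivative and $C\lambda^{-1}\le C(\tau\lambda)^{-1/2}$ for two. Since
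$$\sum_{s<s'<t}\tau(t-s')^{-1/2}(s'-s)^{-1/2}\le C,$$
subtracting the source reduces both cases to the previous one.

For (c), part (a) gives a constant $\lambda_0\le1/2$ such that the density after a time $\lambda'\le\lambda_0$ is at least $c\lambda'^{-d/2}$ within distance $\sqrt{\lambda'}$ of the starting point. Choose a grid value $\lambda'\in[\lambda_0/2,\lambda_0]$. For $|y|\le1$, the event $|X^{t-\lambda'}-y|\le\sqrt{\lambda'}$ has probability at least $c$ without drift. The Girsanov density removing the drift has second moment at most $e^{2B_0^2}$. By Cauchy–Schwarz, the probability with drift is also bounded below. ∎

**Lemma A.2 (Decoupling).** *In a controlled system, let $\Psi_j$ be a bounded Borel function of the trajectory $(X_j^s,b_j^s)_s$ of token $j$. Let $\mathbb E_s^+\Psi_j$ and $\mathbb E_s^-\Psi_j$ be the supremum and infimum of its conditional expectation over all controls of that token from time $s$ on.*

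*(a) If all $\Psi_j\ge0$, then*
$$\prod_j\mathbb E_s^-\Psi_j\le\mathbb E\Big[\prod_j\Psi_j\Bigm|\mathcal F_s\Big]\le\prod_j\mathbb E_s^+\Psi_j .$$

*(b) Suppose $|\Psi_j|\le\bar\Psi$, and that $\mathbb E\Psi_j\le e_j$ and $\mathbb E|\Psi_j|\le e_j'$ under every control. Then w.o.p.*
$$\sum_j\Psi_j\le\sum_je_j+2\ell\Big(\bar\Psi\sum_je_j'\Big)^{1/2}+\ell^2\bar\Psi .$$

*Proof.* We use finite-horizon dynamic programming (Bertsekas and Shreve, 1978, Chapter 8). The value $V_j^s=\mathbb E_s^+\Psi_j$ is a universally measurable function of the past of token $j$. It equals the supremum, over $b_j^s$, of the expectation of $V_j^{s+\tau}$ in the next noise. Given $\mathcal F_s$, the variables $V_j^{s+\tau}$ are independent, because each depends on its own noise only. Hence $\prod_jV_j^s$ is a supermartingale. The lower bound is symmetric.

For (b), let $0<\theta\le1/\bar\Psi$. Every control gives $\mathbb Ee^{\theta\Psi_j}\le\exp(\theta e_j+\theta^2\bar\Psi e_j')$. Apply (a), the independence of the inputs, and Markov's inequality with $\theta=\min\{1/\bar\Psi,\ \ell(\bar\Psi\sum e_j')^{-1/2}\}$. ∎

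For a deterministic sequence indexed by layers, write $\|\alpha\|_p^p=\sum_s\tau|\alpha_s|^p$.

**Lemma A.3 (Averaging over depth).** *Let $(W_s)_{0\le s<1}$ be adapted vectors of dimension at most $d+1$, bounded by $\Xi$. Suppose that for deterministic $\alpha_s,\alpha_s'\ge0$, w.o.p.,*
$$|\mathbb E[W_s\mid\mathcal F_{s-\eta}]|\le\alpha_s+\alpha_s'(\eta+\tau)^{-1/2}\quad\text{for all } s \text{ and all grid values }\eta\in[0,1].$$
*Then w.o.p.*
$$\max_t\Big|\sum_{s\le t}\tau W_s\Big|\le\|\alpha\|_1+C\ell^{-1}\|\alpha\|_2+C\ell^2\|\alpha'\|_2 .$$

*Proof.* Put $\eta_0=0$ and $\eta_p=2^{p-1}\tau$ for $p\ge1$. Stop at the first $P$ with $\eta_P\ge\ell^{-4}$, so that $P\le C\ell$ and $\eta_P\le2\ell^{-4}$. Write
$$W_s=\mathbb E[W_s\mid\mathcal F_{s-\eta_P}]+\sum_{p=1}^Pd_s^p,\qquad d_s^p=\mathbb E[W_s\mid\mathcal F_{s-\eta_{p-1}}]-\mathbb E[W_s\mid\mathcal F_{s-\eta_p}].$$
The first terms contribute at most $\|\alpha\|_1+\ell^2\|\alpha'\|_2$.

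For fixed $p$, split the layers into $\eta_p/\tau$ progressions of step $\eta_p$. Along each one, the $d_s^p$ are martingale differences, bounded w.o.p. by $C(\alpha_s+\alpha_s'\eta_p^{-1/2})$. Truncating at this level changes their conditional means negligibly. Azuma's inequality on each progression, followed by Cauchy–Schwarz over progressions, gives w.o.p.
$$\max_t\Big|\sum_{s\le t}\tau d_s^p\Big|\le C\ell\big(\sqrt{\eta_p}\,\|\alpha\|_2+\|\alpha'\|_2\big).$$
Sum over $p$. ∎

For $q\in\mathbb R^k$, put $w(u)=e^{\langle q,u\rangle}$. For $\theta\in[0,1)$, define $\vartheta=\vartheta(\theta)$ by $\int(1-e^{-\vartheta w})\,d\omega=\theta$. Set
$$F_\theta=1-e^{-\vartheta w},\qquad\chi_\theta=\partial_\theta F_\theta=\frac{we^{-\vartheta w}}{\int we^{-\vartheta w}d\omega}.$$
Each $\chi_\theta$ is a probability density with respect to $\omega$.

**Lemma A.4 (Softmax as a race).** *The softmax weight of key $U_j$ equals*
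$$\int_0^1\chi_\theta(U_j)\prod_{j'\ne j}(1-F_\theta(U_{j'}))\,d\theta .$$
*The part $\theta>\theta_*$ of these integrals has total mass $\prod_j(1-F_{\theta_*}(U_j))$. Uniformly in $q$, the Wasserstein distance satisfies $W_1(\chi_\theta,\chi_0)\le C\theta^{1/m}$ for $\theta<1/2$.*

*Proof.* The first two claims follow from $w_j/\sum w_{j'}=\int_0^\infty w_je^{-\vartheta\sum w_{j'}}d\vartheta$.

For the last claim we may assume $H=|q|>0$. Multiplying $w$ by a constant does not change $F_\theta$. So take $w=e^{-H\varrho^2/2}$, where $\varrho(u)=|u-q/H|$. With $\rho=\min\{1,H^{-1/2}\}$, we have $\int w\,d\omega\asymp\rho^m$ and $\int\varrho\chi_0\,d\omega\le C\rho$.

If $\vartheta\le1$, then $\theta\asymp\vartheta\rho^m$ and $|\chi_\theta-\chi_0|\le C\vartheta\chi_0$. Hence $W_1\le C\vartheta\rho\le C\theta^{1/m}$.

If $\vartheta>1$, then $\rho\le C\theta^{1/m}$, and it suffices to bound $\int\varrho\chi_\theta\,d\omega$. This integral increases with $\theta$, since $\chi_{\theta'}/\chi_\theta$ increases with $\varrho$ for $\theta'>\theta$. It is therefore at most $\theta^{-1}\int\varrho F_{2\theta}\,d\omega$.

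Write $\vartheta(2\theta)=e^{H\varrho_0^2/2}$. On $\{\varrho\le\varrho_0\}$ we have $F_{2\theta}\ge1-1/e$, so $\min\{\varrho_0,2\}\le C\theta^{1/m}$. Elsewhere $F_{2\theta}\le e^{-H(\varrho-\varrho_0)^2/2}$. Thus
$$\int\varrho F_{2\theta}\,d\omega\le C(\min\{\varrho_0,2\}+\rho)^{m+1}\le C\theta^{1+1/m}.\qquad∎$$

## Appendix B. Proofs

In B.1–B.4 we use only that the maps $\bar f$ are Borel, bounded by $B$, and satisfy (1) up to a uniform error $\ell^2r_i$. This slack is needed for Corollary 5.2. We write $\bar b_j^s=g_j^s+\sum_{\rm heads}\bar f$ for the mean-field drift, with $\bar b_j^s=0$ for $s<0$.

### B.1 Predicted key densities

Fix a row with token $i$, layer $t$ and nonempty mask $S$. Write $n=|S|$ and $r=r_i$. Sums over $j$ run over $S$.

For a function $\psi$ on $\mathbb R^d$, let $\mathcal R_j\psi$ be the $\omega$-density of the image of $\psi(y)\,dy$ under $y\mapsto K_jy/|K_jy|$. With $K_j^+$ the pseudoinverse and a normalizing constant $c_{K_j}\asymp1$,
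$$\mathcal R_j\psi(u)=c_{K_j}\int_0^\infty\!\!\int_{\ker K_j}\psi(\rho K_j^+u+y')\,\rho^m\,dy'\,d\rho .$$
Put $\kappa_{j,\lambda}(x,u)=\mathcal R_j[\Gamma_\lambda(\cdot-x)](u)$. The formula gives
$$
\kappa_{j,\lambda}(x,u)\le C\Big(1+\frac{|x|}{\sqrt\lambda}\Big)^m,\qquad
\Gamma_\eta*\kappa_{j,\lambda}=\kappa_{j,\lambda+\eta},\qquad
|\nabla_u\mathcal R_j\psi|\le C\mathcal R_j\big[|K_jy||\nabla\psi|\big].\tag{5}
$$

Let $\bar\pi_j$ be the density of $\bar X_j^t$. Define
$$\bar\phi_j=(\bar p_j,\bar\mu_j)=\mathcal R_j[(1,v_j)\bar\pi_j],\qquad\bar\phi=(\bar p,\bar\mu)=\frac1n\sum_j\bar\phi_j .$$
Lemma A.1(a,c), (5), (A1) and (A2) give
$$\bar p_j\ge c,\qquad|\bar\phi_j|\le C,\qquad\mathrm{Lip}(\bar\phi_j)\le C\ell.\tag{6}$$
The right side of (1) is $\int\bar\mu\chi_0\,d\omega\big/\int\bar p\chi_0\,d\omega$.

For $s<t$ and $\lambda=t-s$, let $\pi_j^{s,t}$ be the kernel of Lemma A.1(b) for the drift $\bar b_j$. Put $\Phi_j^s(z,u)=\mathcal R_j[(1,v_j)\pi_j^{s,t}(z,\cdot)](u)$. For $|z-x|\le B_0\tau$, Lemma A.1 gives
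$$|\Phi_j^s(z,u)|+\lambda^{1/2}|\nabla_z\Phi_j^s(z,u)|+(\tau\lambda)^{1/2}|\nabla_z^2\Phi_j^s(z,u)|\le C\kappa_{j,\lambda}(x,u).\tag{7}$$
For $|x|\le\ell$, both $\Phi_j^s$ and $\kappa_{j,\lambda}$ are $(NL)^C$-Lipschitz in $u$, by (5) and Lemma A.1(a). The w.o.p. bounds below therefore extend from fixed $u$ to all $u$ by a net.

In any controlled system, define
$$Z_j^s=X_j^s+\tau\bar b_j^s(X_j^s),\qquad\tilde Z_j^s=X_j^s+\tau b_j^s,$$
$$\phi_j^s=(p_j^s,\mu_j^s)=\Phi_j^s(Z_j^s,\cdot),\qquad\tilde\phi_j^s=\Phi_j^s(\tilde Z_j^s,\cdot),\qquad\Delta_s=\frac1n\sum_j\sum_{s'<s}(\tilde\phi_j^{s'}-\phi_j^{s'}).$$
The Chapman–Kolmogorov equation gives
$$\mathbb E\phi_j^{-1}=\bar\phi_j,\qquad\mathbb E[\phi_j^{s+\tau}\mid\mathcal F_s]=\tilde\phi_j^s\quad(s+\tau<t).\tag{8}$$
Call $s$ *admissible* for the row if $t-s\ge r^2$.

**Lemma B.1 (Bounds under arbitrary controls).** *Fix an admissible $s$ and deterministic weights $w_j\in[0,1]$. In any controlled system, w.o.p., for all $u$,*
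$$
\max_j\kappa_{j,\lambda}(X_j^s,u)\le\Lambda\frac{nr^2}\lambda,\qquad
\frac1n\sum_jw_j\kappa_{j,\lambda}(X_j^s,u)\le\frac Cn\sum_jw_j+\Lambda\frac{r^2}\lambda,
$$
$$\Big|\frac1n\sum_j\phi_j^s(u)-\bar\phi(u)-\Delta_s(u)\Big|\le\Lambda\frac r{\sqrt\lambda}.$$

*Proof.* For $r^2\le\lambda\le2$ we have $\lambda^{-m/2}\le Cnr^2/\lambda$. Indeed, $nr^m\ge1$ if $m\ge2$, and $nr^2\ge1$ if $m=1$. The first bound follows from (5) and $\max|X_j^s|\le\ell$.

Under every control,
$$\mathbb E\kappa_{j,t-s}(X_j^s,u)\le C\,\mathbb E\kappa_{j,t+1}(\xi_j,u)\le C.$$
Truncate to $\max_{s'}|X_j^{s'}|\le\ell$ and apply Lemma A.2(b). This gives the second bound.

Finally, let $M_j=\phi_j^s-\bar\phi_j-\sum_{s'<s}(\tilde\phi_j^{s'}-\phi_j^{s'})$. It is centered under every control, by (8). By (7), each summand is at most $C\tau(t-s')^{-1/2}\kappa_{j,t-s'}(X_j^{s'},u)$. So $\mathbb E|M_j|\le C$, and $|M_j|\le\Lambda nr^2/\lambda$ after the same truncation. The truncation changes the mean negligibly. Apply Lemma A.2(b) to each coordinate of $\pm M_j$. ∎

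### B.2 Conditional bias of a row

Let $\delta_i(t)=\ell^De^{Mt}r_i$, with $M$ and $D$ chosen in B.3. We define a *stopped network*. At each layer $s\ge0$ it proposes the true controls $b_j^s=\bar b_j^s(X_j^s)+Y_j^s$. It refuses them if they would make $\sup_u|\Delta_{s+\tau}(u)|>\delta_i(t)$ for some row for which $s+\tau$ is admissible. From the first refusal on, it uses $b_j^s=\bar b_j^s(X_j^s)$, which freezes every $\Delta$.

This is a controlled system, and it always satisfies
$$\sup_u|\Delta_s(u)|\le\delta_i(t)\quad\text{for every row and every admissible }s.\tag{9}$$
Until B.4 we work with the stopped network. The errors $Y_j^s$ are computed from its tokens at every layer, whether or not they are used.

**Proposition B.2.** *Fix a row, a time $s<t$, and a Borel matrix-valued $\varphi$ with $|\varphi(x)|\le(NL)^C(1+|x|)^C$. With $\lambda=t-s$, w.o.p.,*
$$
\big|\mathbb E[\varphi(X_i^t)(f-\bar f)(X_i^t)\mid\mathcal F_s]\big|\le C\min\Big\{1,\ \delta_i(t)+\Lambda\frac{r_i}{\sqrt\lambda}\Big\}\,(\Gamma_\lambda*|\varphi|)(X_i^s).
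$$
*The factors $C$ and $\Lambda$ do not depend on $M$ or $D$.*

It is essential that no logarithm multiplies $\delta_i(t)$.

*Proof.* **Step 1: Reductions.** Write $\delta=\delta_i(t)$. The bound with $1$ follows from Lemma A.1(a). Let $\Lambda_0\ge1$ be the factor $\Lambda$ of Lemma B.1. Let $\lambda_*$ be the smallest multiple of $\tau$ that is at least $\ell^4\Lambda_0^2r^2$, and put $s_*=t-\lambda_*$.

Since $\sqrt{\lambda_*}\le\Lambda r$, we may assume that $s\le s_*$ and that $\delta$ and $\lambda_*$ are below a small constant. In particular $n\ge r^{-2}\ge\ell^4$.

For $s'\le s_*$, write $\lambda'=t-s'$ and $\zeta=\Lambda_0r^2/\lambda'\le\ell^{-4}$. By Lemma B.1, (6) and (9), w.o.p., for all such $s'$ and all $u$,
$$
\begin{gathered}
\max_j\kappa_{j,\lambda'}(X_j^{s'},u)\le n\zeta,\qquad\sum_j\kappa_{j,\lambda'}(X_j^{s'},u)\le Cn,\\
\Big|\frac1n\sum_j\phi_j^{s'}-\bar\phi\Big|\le\delta+\frac{\Lambda_0r}{\sqrt{\lambda'}},\qquad\sum_jp_j^{s'}\ge cn .
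\end{gathered}\tag{10}
$$
This event does not depend on the query.

Fix $x$, take $F_\theta$ and $\chi_\theta$ for the query $q(x)$, and put $\theta_*=\ell^2/n$. By (1), (6) and Lemma A.4,
$$\Big|\int(\bar\mu-\bar f(x)\bar p)\chi_\theta\,d\omega\Big|\le\Lambda r\qquad(\theta\le\theta_*).\tag{11}$$
For a hardmax query, use $Hu_0(x)$ with $H\ge r^{-2}$ in this row's $f$, leaving the dynamics and $\bar f$ unchanged. Then (11) still holds. All estimates below are uniform in $H$, so we can let $H\to\infty$ by dominated convergence.

At time $s'$, set
$$a_j(\theta)=\int(\mu_j^{s'}-\bar f(x)p_j^{s'})\chi_\theta\,d\omega,\qquad c_j(\theta)=\int p_j^{s'}F_\theta\,d\omega,$$
$$P_{s'}(x)=\int_0^{\theta_*}\sum_ja_j\prod_{j'\ne j}(1-c_{j'})\,d\theta .$$
By Lemma A.4, this is the part $\theta\le\theta_*$ of the expected error $f(x)-\bar f(x)$, if the keys follow the mean-field dynamics from time $s'$. Define $\tilde a_j,\tilde c_j,\tilde P_{s'}$ in the same way from $\tilde\phi_j^{s'}$. Conditional independence and (8) give $\mathbb E[P_{s'+\tau}\mid\mathcal F_{s'}]=\tilde P_{s'}$.

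**Step 2: The final interval.** We claim that
$$
\Big|\mathbb E[\varphi(X_i^t)(f-\bar f)(X_i^t)\mid\mathcal F_{s_*}]-\int\varphi(x)\gamma_{\lambda_*}(x-X_i^{s_*})P_{s_*}(x)\,dx\Big|\le\Lambda r\,(\Gamma_{\lambda_*}*|\varphi|)(X_i^{s_*}).\tag{12}
$$
Since $i\notin S$, the conditional expectation equals
$$\int\varphi(x)\,\mathbb E\big[\gamma_\tau(x-\tilde Z_i^{t-\tau})(f-\bar f)(x)\mid\mathcal F_{s_*}\big]dx .$$
Expand $f$ by Lemma A.4, and split each coordinate of $v_j-\bar f(x)$ into positive and negative parts. For fixed $x,\theta,j$, we obtain a product of nonnegative functions of distinct tokens.

Write $\Gamma=\Gamma_{\lambda_*}(x-X_i^{s_*})$ and $k_j(\theta)=\int\kappa_{j,\lambda_*}(X_j^{s_*},\cdot)\chi_\theta\,d\omega$, so that $\sum_jk_j(\theta)\le Cn$. Lemma A.1(a) gives the following bounds.

| Factor | $\mathbb E_{s_*}^+$ | $\mathbb E_{s_*}^+-\mathbb E_{s_*}^-$ |
|---|---|---|
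| $\gamma_\tau(x-\tilde Z_i^{t-\tau})$ | $C\Gamma$ | $C\sqrt{\lambda_*}\,\Gamma$ |
| $\chi_\theta(U_j)(v_j-\bar f(x))^\pm$ | $Ck_j(\theta)$ | $C\sqrt{\lambda_*}\,k_j(\theta)$ |
| $1-F_\theta(U_{j'})$ | $1$ | $C\sqrt{\lambda_*}\int_0^\theta k_{j'}$ |

By Lemma A.2(a), the true expectation of the product lies between $\prod\mathbb E_{s_*}^-$ and $\prod\mathbb E_{s_*}^+$. So does its expectation when token $i$ has no drift and the keys have the mean-field drift. Summing over $j$ and integrating over $\theta\le\theta_*$, the two differ by at most
$$C\sqrt{\lambda_*}\,\Gamma\int_0^{\theta_*}n(1+n\theta)\,d\theta\le\Lambda r\,\Gamma .$$
By Lemmas A.4 and A.2(a) and by (10), the part $\theta>\theta_*$ contributes at most
$$C\Gamma\exp(-cn\theta_*+C\sqrt{\lambda_*}\,n\theta_*)\le C\Gamma e^{-c\ell^2}.$$
This proves (12).

**Step 3: Drift of the prediction.** Put $\varepsilon_{s'}=\delta+\Lambda r/\sqrt{\lambda'}$, with $\Lambda$ large enough that $\ell^4\zeta\le\varepsilon_{s'}$. Put $\bar c(\theta)=\int\bar pF_\theta\,d\omega\ge c\theta$. For $\theta\le\theta_*$, the bounds (7), (10) and (11) give
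$$
\begin{gathered}
\sum|a_j|\le Cn,\qquad\Big|\sum a_j\Big|\le Cn\varepsilon_{s'},\qquad\max|a_j|\le Cn\zeta,\\
cn\theta\le\sum c_j\le Cn\theta,\qquad\Big|\sum c_j-n\bar c\Big|\le Cn\theta\varepsilon_{s'},\qquad\max c_j\le C\ell^2\zeta,\\
\sum|\tilde a_j-a_j|\le Cn\tau\lambda'^{-1/2},\qquad\sum|\tilde c_j-c_j|\le Cn\theta\tau\lambda'^{-1/2}.
\end{gathered}
$$
Since $\tau\lambda'^{-1/2}\le r$, the first two lines hold along the whole segment from $(a,c)$ to $(\tilde a,\tilde c)$. There $\sum c_j^2\le C\ell^4\zeta$. So the product of the $1-c_j$, with one or two factors omitted, equals $e^{-n\bar c}+O(\varepsilon_{s'}e^{-cn\theta})$.

It follows that $\sum_ja_j\prod_{j'\ne j}(1-c_{j'})=O(n\varepsilon_{s'}e^{-cn\theta})$. The same holds after deleting any one token. In particular,
$$|P_{s'}|\le C\varepsilon_{s'}.\tag{13}$$
Now differentiate along the segment. The derivative in $a_j$ is a product with one factor omitted. The derivative in $c_j$ is minus the preceding sum with token $j$ deleted. Hence
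$$\tilde P_{s'}-P_{s'}=\int_0^{\theta_*}e^{-n\bar c(\theta)}\sum_j(\tilde a_j-a_j)\,d\theta+O(\tau\lambda'^{-1/2}\varepsilon_{s'}).$$
The weight $ne^{-n\bar c}$ does not depend on $s'$ and has bounded integral. Summed over $s'$, the main term is therefore a bounded linear functional of an increment of $\Delta$. By (9), the sums $J_{s'}=\sum_{s\le s''<s'}(\tilde P_{s''}-P_{s''})$ satisfy
$$|J_{s'}|\le C\delta+\Lambda r\qquad(s\le s'\le s_*).\tag{14}$$

**Step 4: Moving the query.** The process $P_{s'}-J_{s'}$ is a martingale. Each increment is conditionally independent of the next noise of token $i$. Telescoping as in (3) gives
$$
\begin{aligned}
\mathbb E\big[\gamma_{\lambda_*}(x-X_i^{s_*})&(P_{s_*}-J_{s_*})\mid\mathcal F_s\big]=\gamma_\lambda(x-X_i^s)P_s\\
&+\sum_{s\le s'<s_*}\mathbb E\big[\big(\gamma_{\lambda'}(x-\tilde Z_i^{s'})-\gamma_{\lambda'}(x-X_i^{s'})\big)(P_{s'}-J_{s'})\mid\mathcal F_s\big].
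\end{aligned}
$$
Use (2), (13), (14), and $\mathbb E[\Gamma_{\lambda'}(x-X_i^{s'})\mid\mathcal F_s]\le C\Gamma_\lambda(x-X_i^s)$. We obtain
$$\big|\mathbb E[\gamma_{\lambda_*}(x-X_i^{s_*})P_{s_*}(x)\mid\mathcal F_s]\big|\le C\Big(\delta+\frac{\Lambda r}{\sqrt\lambda}\Big)\Gamma_\lambda(x-X_i^s).$$
Integrate against $|\varphi|$ and add the conditional expectation of (12). ∎

### B.3 Proof of Theorem 4.1

We first show that, w.o.p., no proposal is refused. Fix a row with token $i$, layer $t$ and mask $S$, and fix $u$. For admissible $s\ge0$, let
$$W_s=\frac1n\sum_{j\in S}\nabla_z\Phi_j^s(Z_j^s,u)\,Y_j^s,$$
and let $W_s=0$ otherwise. Put $\lambda=t-s$.

Apply Proposition B.2 to each row of token $j$ at layer $s$, with $\varphi(x)=\nabla_z\Phi_j^s(x+\tau\bar b_j^s(x),u)$. By (5) and (7),
$$
|\mathbb E[W_s\mid\mathcal F_{s-\eta}]|\le\frac C{n\sqrt\lambda}\sum_{j\in S}w_j\,\kappa_{j,\lambda+\eta}(X_j^{s-\eta},u),\qquad
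w_j=\min\Big\{1,\ \delta_j(s)+\frac{\Lambda r_j}{\sqrt{\eta+\tau}}\Big\}.
$$
For $\eta=0$ this follows directly from (7), since then $w_j=1$.

Assumption (A3) gives $n^{-1}\sum_{j\in S}r_j\le Br_i$. Admissibility gives $r_i^2/(\lambda+\eta)\le r_i/\sqrt{\eta+\tau}$. Lemma B.1 at time $s-\eta$ therefore yields
$$|\mathbb E[W_s\mid\mathcal F_{s-\eta}]|\le\frac{C\delta_i(s)}{\sqrt\lambda}+\frac{\Lambda r_i}{\sqrt\lambda\sqrt{\eta+\tau}} .$$
Apply Lemma A.3, together with (4) and $\sum_s\tau/(t-s)\le C\ell$. W.o.p., every partial sum of $\tau W_s$ is at most
$$C(M^{-1/2}+\ell^{-1/2})\,\delta_i(t)+\Lambda r_i .\tag{15}$$

Up to and including a first refused layer, the proposed increment of $\Delta(u)$ is $\tau W_s+O(\Lambda\tau^{3/2}\lambda^{-1/2})$. This follows from Taylor's formula, (7) and Lemma B.1. The remainders sum to at most $\Lambda\sqrt\tau\le\Lambda r_i$. So (15) also bounds every such proposed value of $\Delta(u)$.

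The factors $C$ and $\Lambda$ in (15) do not depend on $M$ or $D$. Choose $M$ with $CM^{-1/2}\le1/8$, and choose $D$ larger than the logarithmic exponent of $\Lambda$. For large $NL$, (15) is at most $\delta_i(t)/2$. A net in $u$ and a union bound over the at most $BNL$ rows show that, w.o.p., nothing is refused. The stopped and original networks then coincide.

Finally, apply Proposition B.2 with $\varphi=I$, and Lemma A.3 with $W_s=Y_i^s$, $\alpha_s=C\delta_i(1)$ and $\alpha_s'=\Lambda r_i$. Enlarging the exponent $D$ gives the theorem. ∎

### B.4 Proofs of Theorem 5.1 and Corollary 5.2

Put $h_j^s(z)=\int h(y)\pi_j^{s,1}(z,y)\,dy$ and write
$$h(X_j^1)-\mathbb Eh(\bar X_j^1)=M_j+R_j,\qquad R_j=\sum_{0\le s<1}\big(h_j^s(\tilde Z_j^s)-h_j^s(Z_j^s)\big).$$
As in (8), $M_j$ is centered under every control. By Lemma A.1(b), $|\nabla h_j^s|\le C(1-s)^{-1/2}$, so $|R_j|,|M_j|\le C$. In the original network, the same lemma gives
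$$R_j=\sum_s\tau\nabla h_j^s(Z_j^s)\cdot Y_j^s+O(\sqrt\tau).$$
This network coincides w.o.p. with the stopped one. Proposition B.2 and Lemma A.3 therefore give $|R_j|\le C\ell^Dr_j$ w.o.p., with constants independent of $h$.

Taking expectations and then the supremum over $h$ proves the total variation bound. Lemma A.2(b) gives $|N^{-1}\sum_jM_j|\le C\ell^2N^{-1/2}$ w.o.p. Since $N^{-1/2}\le r_j$, this proves the pooled bound.

For the corollary, use the mean-field network of the dense masks as the reference for both networks. The $\bar\phi_j$ are deterministic and satisfy (6). By Hoeffding's inequality for sampling without replacement and a net in $u$, w.o.p. every sampled mask satisfies
$$\sup_u\Big|\frac1n\sum_{j\in S}\bar\phi_j-\frac1{N-1}\sum_{j\ne i}\bar\phi_j\Big|\le\frac{C\ell}{\sqrt n}.$$
The dense maps $\bar f$ therefore satisfy (1) for the sampled masks up to $\ell^2r_i$, with $n_i=n$. Conditionally on such masks, the proof above applies to both networks. The triangle inequality concludes. ∎

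### B.5 Proof of Proposition 5.3

The coordinates $z_j^t$ and $y_j^t$ are independent centered Gaussian walks with variance $1+t$. Hence $\bar f=0$. Let $j(t)$ be the key selected by token $i$ at layer $t$. The only nonzero coordinate of $Y_i^t$ is $\sin y^t_{j(t)}$. For $s\le t$,
$$\mathbb E[\sin y_j^s\sin y_j^t]=e^{-(t-s)/2}\,\mathbb E\sin^2y_j^s\ge c .$$
This proves item 1. It also gives
$$\mathbb E|E_i|^2\ge c\tau^2\sum_{s,t}\mathbb P\big(j(s)=j(t)\big).\tag{16}$$

Take the cap around $u_0$ of $\omega$-measure $1/(4n)$. Its Euclidean radius is $\rho\asymp n^{-1/m}$. Suppose $0\le t-s\le n^{-2/m}$. With probability at least $c/n$, a given key satisfies
$$|U_j^s-u_0|\le\rho/2,\qquad|z_j^s|\ge1,\qquad|z_j^t-z_j^s|\le\rho/4 .$$
It then lies in the cap at both times. Independently, with probability at least $1/2$, every other key avoids the cap at both times. Summing over $j$ gives $\mathbb P(j(s)=j(t))\ge c$. So (16) yields $\mathbb E|E_i|^2\ge c(\tau+n^{-2/m})$.

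The same bound holds for $E_*=\tau\sum_t\sin y^t_{j_*(t)}$, where $j_*(t)$ is the best of all $N$ keys. Token $i$ selects $j_*(t)$ unless $i=j_*(t)$. Identifying $E_i$ with its last coordinate, we get $\sum_i|E_i-E_*|\le2$.

Given the $z$ and $y$ walks, the $o_i^1$ are independent with laws $\mathcal N(E_i,2)$. So $N^{-1}\sum_i\sin o_i^1$ has conditional variance at least $c/N$ and conditional mean $e^{-1}\sin E_*+O(1/N)$. Its mean-field value is zero. Since $|E_*|\le1$, its root mean square error is at least $c(N^{-1/2}+\|E_*\|_2)$.

With zero queries, $E_i$ is an average of $n$ i.i.d. centered variables of variance at least $c$. This completes item 2.

Without noise in the layers, the selected key and its value never change. This gives item 3.

For item 4, $\bar f=0$ at every finite $H$. As $H\to\infty$, the row selects the largest $\langle u_0,z_j^t\rangle$, and (16) still holds. Replace the cap by the event $\langle u_0,z_j^t\rangle>a\sqrt{1+t}$ of probability $1/(4n)$, so that $0<a\le C\sqrt{\ln n}$. The standardized scores at times $s\le t$ have correlation $\varrho\ge1-(t-s)$. Given that the first exceeds $a$, the second does so with probability at least
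$$\mathbb P\Big(\mathcal N(0,1)>a\sqrt{(1-\varrho)/(1+\varrho)}\Big).$$
This is at least $c$ when $t-s\le1/\ln n$. As before, $\mathbb P(j(s)=j(t))\ge c$ for these pairs, and (16) gives $\mathbb E|E_i|^2\ge c/\ln n$. ∎
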